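# The Memory Cost of Single Point Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive predictor returns to the training data after seeing the test point. Could a sufficiently rich trained model do as well without the data? We answer this question for sparse linear regression with unknown covariance, $n$ samples and $p\ge n^8$ covariates, by finding the minimax prediction risk of models stored in $B$ bits. The model may have any form and use unlimited computation. For approximate sparsity $s$, there is a phase transition at $s\log p\asymp n^{1/3}$. Below it, $\Theta(p)$ bits are necessary and sufficient to attain the transductive rate. Above it, the requirement jumps to $\Theta(p\min\{n,s^2\log^2p\})$ bits. In particular, when $\sqrt n\lesssim s\log p\ll n$, every rate-optimal model memorizes $\Omega(1)$ bits per entry of the design matrix, even when it is trained on pure noise.

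## 1 Introduction

We observe $n$ independent samples from the linear model
$$y_i=x_i^\top\beta_0+\epsilon_i,\qquad x_i\in\mathbb R^p, \tag{1}$$
collected in a design matrix $X$ and a response vector $y$. The goal is to predict $\langle x_\star,\beta_0\rangle$ at an arbitrary test point $x_\star$.

Tripuraneni and Mackey (2020) asked whether knowing $x_\star$ helps. They showed that the Lasso and ridge regression are badly biased in some directions, whereas debiasing along $x_\star$ gives risk $O(1/n)$ for $s$-sparse $\beta_0$ once $n\gtrsim s^2\log^2p$. They also noted the price: each test point requires a new optimization over the training data.

A comparison with two estimators does not show that this price must be paid. A better model, perhaps a nonlinear one, might be accurate at every test point. Indeed, any transductive rule is formally an inductive rule whose model is the training set. What separates the two is how much they keep. We therefore ask: **how much of the training data must a model retain to predict as well as a transductive rule?**

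Let $r=s\log p/n$ and normalize the noise level to one. Up to constant factors, the answer is as follows.

| Model size $B$ in bits | Minimax risk | What an optimal model stores |
|---|---|---|
| $s\log p\lesssim B\le p^{3/4}$ | $r$ | the Lasso |
| $p\lesssim B\le p\sqrt{ns\log p}$ | $1/n+r^{3/2}$ | the Lasso and one correction vector |
| $p\sqrt{ns\log p}\le B\le np$ | $1/n+(np/B)\,r^2$ | the Lasso, its score, and about $B/p$ training covariates |
| $B\ge np$ | $1/n+r^2$ | the same, with about $n$ covariates |

For example, take $n\asymp s^2\log^2p$, where the dimension-free guarantee begins. The Lasso has risk of order $n^{-1/2}$. Optimal models of every size from $p$ to $pn^{3/4}$ bits have risk of order $n^{-3/4}$. Risk $O(1/n)$ requires $\Omega(np)$ bits, although $\beta_0$ has only about $s$ relevant coordinates.

Section 2 gives the lower bounds, Section 3 gives matching procedures, and Section 4 combines them. Complete proofs are in the appendices.

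### 1.1 Related Work

Our estimators build on the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). The rate $1/n+r^2$ under unrestricted access to the data is known from this literature; see Cai and Guo (2017), Javanmard and Montanari (2018) and Tripuraneni and Mackey (2020). Xie and Huang (2025, 2026) study how such rates depend on the test direction, which their procedures know in advance. Li, Cai and Li (2022) study inference from a prescribed set of summary statistics. Bickel and Ritov (2003) ask when one estimate can be plugged into many functionals, and Derumigny and Schmidt-Hieber (2023) prove bias–variance trade-offs for sparse estimators. Here both the summary and the way it is used are arbitrary.

Brown et al. (2021) showed that accurate learning can require memorizing $\Omega(nd)$ bits of $n$ examples of dimension $d$. Their tasks are mixtures in which many components are seen only once. Feldman, Kornowski and Lyu (2025) use strong data processing inequalities to obtain bounds for cluster classification that decrease with the number of samples per cluster. Xu (2026) sharpens the bounds of Brown et al., and shows that delaying a query raises the memory cost of a model-editing problem. Our result concerns a single well-specified Gaussian regression, with no rare subpopulations. Earlier results on memorization in linear regression (Cheng, Duchi and Kuditipudi, 2022; Cheng and Barber, 2026) concern training error rather than retained information.

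Streaming and distributed lower bounds (Steinhardt and Duchi, 2015; Braverman et al., 2016) limit how the learner accesses its sample. Our learner processes the entire sample freely, and only its output is limited.

### 1.2 Problem Setup

Fix a constant $\kappa\ge2$ and an integer $s\ge1$, and put $\lambda=\sqrt{\log p/n}$.

**Assumption 1 (Design).** The covariates are centered, their covariance satisfies $\Sigma\succeq I/\kappa$, and $\mathbb E e^{v^\top x_i}\le e^{\kappa\|v\|_2^2/2}$ for all $v$.

**Assumption 2 (Noise).** The noise $\epsilon_i$ is independent of $x_i$, and $\mathbb E e^{a\epsilon_i}\le e^{a^2/2}$ for all $a$.

**Assumption 3 (Approximate Sparsity).** $\sum_j\min\{|\beta_{0,j}|/\lambda,1\}\le s$ and $\|\beta_0\|_2\le p$.

Assumption 3 is the capped-$\ell_1$ condition of Zhang and Zhang (2014), with a loose norm bound that makes finite encoding possible. Let $\mathcal P$ be the set of i.i.d. models (1) satisfying these assumptions. Let $\mathcal P_{\rm ex}\subset\mathcal P$ be the subclass with $\|\beta_0\|_0\le s$.

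A *learner* maps $(X,y)$, possibly at random, to a model $M$ in a standard Borel space. It later predicts $\hat y=\hat y(M,x_\star)$. Its *risk* over $\mathcal P$ is
$$\sup_{P\in\mathcal P}\ \sup_{\|x_\star\|_2\le1}\ \mathbb E_P\big(\hat y-\langle x_\star,\beta_0\rangle\big)^2 .$$
The learner *uses $B$ bits* if $M$ consists of a $B$-bit string and a random seed independent of the data. We write $\mathcal R(B)$ for the infimum of the risk over such learners, and $\mathcal R_{\rm ex}(B)$ for its analogue over $\mathcal P_{\rm ex}$.

Let $P_0\in\mathcal P_{\rm ex}$ be the law under which all entries of $X$ and $y$ are independent standard Gaussians. The learner's *memorization* is
$$\mathcal I=I(X;M\mid y)\quad\text{under }P_0,$$
measured in nats. A $B$-bit learner has $\mathcal I\le B$.

Throughout we assume
$$n\ge2,\qquad p\ge n^8,\qquad n\ge C_0\,s\log p, \tag{2}$$
with $C_0$ sufficiently large. The constants $c,C,C_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\kappa$. The upper bounds need only $p\ge n$ in place of $p\ge n^8$.

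## 2 Lower Bounds for Stored Models

Both lower bounds use only Gaussian designs and Gaussian noise. They apply to any learner with small memorization, including learners with real-valued parameters.

### 2.1 Lower Bounds for Small Models

The first result, proved in Appendix B, shows that every small model shares the directional error of the Lasso.

**Theorem 1.** *Suppose $\mu>0$ satisfies $\mu^2\le c\log p$ and*
$$s\mu^2\exp\big(\mu^2+C\mu\sqrt{\log 2s}\big)\,\mathcal I\le cp .$$
*Then the risk over $\mathcal P_{\rm ex}$ is $\gtrsim s\mu^2/n$. In particular, it is $\gtrsim r$ if $\mathcal I\le p^{3/4}$, and it is always $\gtrsim n^{-1}\min\{p/\mathcal I,\ s/\log 2s\}$.*

This argument cannot go beyond $p$ bits. If $\Sigma$ is known, a single vector debiased with $\Sigma^{-1}$ on a held-out sample has risk $O(1/n)$ in every direction. Any further memory cost must come from the unknown covariance.

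### 2.2 Lower Bounds for Large Models

Our central result, proved in Appendix C, identifies that cost.

**Theorem 2.** *Let $\sqrt{ns\log p}\le m\le n$, and suppose that $\mathcal I\le mp$ or $m=n$. Then the risk over $\mathcal P$ is at least*
$$c\left(\frac1n+\frac{s^2\log^2p}{nm}\right).$$
*If also $m\ge\sqrt{ns}\,\log^2p$, the same bound holds over $\mathcal P_{\rm ex}$.*

Two points deserve comment. First, Theorem 4 attains this bound by storing about $m$ training covariates. In this range, no way of spending $mp$ bits beats keeping raw examples by more than a constant factor. Second, memorization is measured under $P_0$, where there is nothing to learn. The learner must retain this noise because it cannot tell it apart from data whose structure becomes visible only with the test point.

In the hard instances, $x_\star$ is spread over $k\asymp sn/m$ covariates that share a weak factor $\zeta$. Under one hypothesis, the factor is latent. Under the other, it comes from a sparse set of other covariates that are correlated with the response. The two hypotheses call for different predictions. We show that the pair $(M,x_\star)$ acts as a noisy channel conveying much less than $s\log p$ nats about $\zeta$. That is too little to decide whether $\zeta$ has a sparse representation.

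The main obstacle is that the learner designs this channel after seeing every candidate representation. We overcome it by giving the channel a short description, even though $M$ may be nearly as large as the data. This step uses correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012) and Maurey's sampling argument (Pisier, 1981). The proof also uses the likelihood encoder (Cuff, 2013) and a form of soft covering (Wyner, 1975) for sparse superposition codebooks (Joseph and Barron, 2012). Exact sparsity is handled by moment matching, in the manner of Lepski, Nemirovski and Spokoiny (1999).

## 3 Upper Bounds for Prediction from Stored Models

Split the data into three folds of size $n'=\lfloor n/3\rfloor$, and define
$$\|v\|_{[k]}=\max\{\|v\|_2,\ \|v\|_1/\sqrt k\}.$$
The first fold gives a rounded Lasso estimate $\hat\beta$. With high probability it takes $O(s\log p)$ bits and satisfies $\|\hat\beta-\beta_0\|_{[s]}\lesssim\sqrt r$ (Lemma 4). In this section, $(X,y)$ denotes the second fold.

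The map $Q_h$ rounds each coordinate to an adjacent multiple of $h$, independently and without bias. Predictions are clipped to $[-p,p]$. A default model is stored if a construction fails or exceeds its budget.

### 3.1 Joint Debiasing

Let $k=\lceil s/\sqrt r\rceil$. Choose $V\in\mathbb R^{n'\times p}$ of least Frobenius norm such that, for all $u,v\in\mathbb R^p$,
$$\|V\|_{\rm op}\le\frac{C\sqrt p}{n},\qquad \|Vu\|_2\le\frac{C\|u\|_{[k]}}{\sqrt n},\qquad |u^\top(V^\top X-I)v|\le Cr^{1/4}\|u\|_{[k]}\|v\|_{[k]}. \tag{3}$$
Store $\hat\beta$ and $\tilde z=Q_{1/\sqrt n}(z)$, where $z=V^\top(y-X\hat\beta)$. At test time, let $S$ index the $k$ entries of $x_\star$ largest in magnitude, and predict
$$\hat y=\langle x_\star,\hat\beta\rangle+\langle (x_\star)_S,\tilde z\rangle .$$

**Theorem 3.** *This learner uses $O(p)$ bits and has risk $O(1/n+r^{3/2})$. For $p^{3/4}\le B\lesssim p$, a coarser rounding uses $B$ bits and has risk $O(p\log^2p/(nB)+r^{3/2})$.*

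Program (3) is a Javanmard–Montanari program for all $k$-sparse directions at once. Enforcing balance in so many directions costs a squared bias of order $rk\log p/n$. Leaving the rest of $x_\star$ uncorrected costs $rs/k$. Equating the two gives the exponent $3/2$. The proof is in Appendix D.2.

### 3.2 Debiasing from Stored Covariates

Fix an integer $1\le m\le n'$. Store $\hat\beta$ and the rounded score $\tilde z=Q_{1/\sqrt n}\big(X^\top(y-X\hat\beta)/n'\big)$. For $m$ covariates of the third fold, also store two independent roundings $x_i',x_i''$ produced by $Q_1$. Two roundings give unbiased covariance estimates, as in Dirksen, Maly and Rauhut (2022).

Put $\rho=1-\kappa^{-2}$ and $m_j=\lfloor(1-\rho)\rho^jm\rfloor$. Let $j_*\ge0$ be the first index with $m_{j_*}<\log p$. For $j<j_*$, let $\hat\Sigma_j$ be the average of $x_i'x_i''^\top$ over a fresh batch of $m_j$ stored covariates. At test time, start from $g_0=x_\star$ and compute
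$$g_{j+1}=\operatorname{soft}\big(g_j-\kappa^{-1}\hat\Sigma_jg_j,\ \tau_j\big),\qquad \tau_j=C\rho^j\sqrt{\log p/m_j},$$
where $\operatorname{soft}$ is coordinatewise soft thresholding. Predict
$$\hat y=\langle x_\star,\hat\beta\rangle+\langle w,\tilde z\rangle,\qquad w=\kappa^{-1}\sum_{j<j_*}g_j .$$

**Theorem 4.** *This learner uses $O(mp)$ bits and $O(mp)$ arithmetic operations per test point. Its risk is*
$$O\left(\frac1n+\frac{s^2\log^2p}{nm}\right).$$

The weights $w$ are a thresholded Neumann series for $\Sigma^{-1}x_\star$, and no sparsity of $\Sigma^{-1}$ is assumed. One pass over the stored covariates replaces the convex program at each test point. The proof is in Appendix D.3.

## 4 The Memory Needed for Optimal Prediction

**Theorem 5.** *Under (2),*
$$\mathcal R(B)\asymp\begin{cases} r, & Cs\log p\le B\le p^{3/4},\\[4pt] \dfrac1n+r^2+\min\Big\{r^{3/2},\ \dfrac{np}{B}\,r^2\Big\}, & B\ge Cp.\end{cases}$$
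*For $p^{3/4}<B<Cp$, the risk $\mathcal R(B)$ is within a factor $C\log^2p$ of $\min\{r,\ p/(nB)+r^{3/2}\}$.*

*The displayed rates also hold for $\mathcal R_{\rm ex}(B)$ in the first case, and in the second whenever $\min\{n,B/p\}\ge\sqrt{ns}\log^2p$.*

*Proof.* For the lower bounds, apply Theorem 1, and Theorem 2 with $m=\min\{n,\max\{B/p,n\sqrt r\}\}$. For the upper bounds, use the best of $\langle x_\star,\hat\beta\rangle$, Theorem 3, and Theorem 4 with $m\asymp\min\{n,B/p\}$. ∎

**Corollary 1.** *Fix a sufficiently large constant $C_\star$, and let $B^\star$ be the least $B$ with $\mathcal R(B)\le C_\star(1/n+r^2)$. Suppose $n\ge C's\log p$. Then*
$$B^\star\asymp\begin{cases}p, & (s\log p)^3\le n,\\ p\min\{n,\ s^2\log^2p\}, & (s\log p)^3\ge C'n,\end{cases}$$
*where $C'$ and the implicit constants depend only on $\kappa$ and $C_\star$. The lower bounds also hold for the memorization $\mathcal I$. Over $\mathcal P_{\rm ex}$, the first case holds as stated, and the second holds when $C's\log^4p\le n\le s^3/C'$.*

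*Proof.* In the first case $r^{3/2}\le1/n$. Theorem 3 gives sufficiency, and Theorem 1 with $s\mu^2$ a large multiple of $C_\star$ gives necessity.

In the second case, Theorem 4 gives sufficiency. Here $r^{3/2}$ exceeds a large multiple of $C_\star(1/n+r^2)$. Theorem 2 then forces $npr^2/\mathcal I\lesssim1/n+r^2$, which rearranges to the claim. For $\mathcal P_{\rm ex}$, replace $r^{3/2}$ by $(s/n)^{3/2}$, the value of $nr^2/m$ at $m=\sqrt{ns}\log^2p$. ∎

Thus, near $s\log p\asymp n^{1/3}$, a constant-factor increase in sparsity multiplies the required memory by order $n^{2/3}$.

## 5 Discussion and Future Work

Below the cube-root threshold, the minimax benefit of single point transduction can be compiled into $O(p)$ bits before any test point is seen. Above it, no model is more efficient, up to constants, than storing examples and revisiting them at test time.

Several questions remain. We have not optimized the exponent in $p\ge n^8$, although some dimension condition is needed because least squares is optimal when $p\ll n$. Logarithmic gaps remain for $p^{3/4}<B<Cp$ and, under exact sparsity, on the middle plateau. Finally, program (3) is convex, but we do not know how to solve it in polynomial time. Efficient training may therefore have a lower threshold for memorization.

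## A Notation and Standard Facts

Write $L=\log p$ and $\Phi=\mathcal N(0,I_n)$. By (2), $s\le n\le p^{1/8}$, and increasing $C_0$ makes $r$ as small, and $n$ and $p$ as large, as we wish. Two standard Gaussian vectors are *$a$-correlated* if they are jointly Gaussian with cross-covariance $aI$. We use the following facts.

**(F1)** If $Y_1,Y_2,\dots$ are independent, then $\sum_iI(Y_i;W)\le I(Y_1,Y_2,\dots;W)$. If they are instead conditionally independent given $W$, the inequality is reversed.

**(F2)** If $g,g'$ are $a$-correlated and $g\to g'\to W$ is a Markov chain, then $I(g;W)\le a^2I(g';W)$. This is the Gaussian strong data processing inequality (Polyanskiy and Wu, 2025, Ch. 33).

**(F3)** If $g,g'$ are $a$-correlated with $0\le a\le1$, then $\mathbb EF(g)F(g')\le(\mathbb E|F(g)|^{1+a})^{2/(1+a)}$. This is hypercontractivity (Nelson, 1973).

**(F4)** If $g$ is standard Gaussian and $f$ is $b$-Lipschitz, then $\operatorname{Var}(\mathbb E[f(g)\mid W])\le2b^2I(g;W)$. This follows from Gaussian concentration and the variational formula for relative entropy.

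**(F5)** Suppose $J,J'\in[q]$, and the laws of $(J,W)$ and $(J',W')$ are within $\delta\le1/2$ in total variation. Then $|H(J|W)-H(J'|W')|\le\delta\log q+h_b(\delta)$, where $h_b$ is the binary entropy. To see this, let $E$ indicate disagreement in a maximal coupling. Then
$$H(J|W)\le h_b(\delta)+H(J|W,E)\le h_b(\delta)+\delta\log q+H(J'|W',E),$$
and $H(J'|W',E)\le H(J'|W')$.

We specify hard instances through the law of the covariates given the response.

**Lemma 1.** *Let $y_1\sim\mathcal N(0,1)$ and $x_1\mid y_1\sim\mathcal N(y_1\Gamma h,\Gamma)$, with $\Gamma\succ0$. Then (1) holds with independent Gaussian noise of variance at most one, and*
$$\Sigma=\Gamma+\Gamma hh^\top\Gamma,\qquad\beta_0=h/(1+h^\top\Gamma h).$$

*Proof.* The pair is jointly Gaussian, $\operatorname{Cov}(x_1,y_1)=\Gamma h$, and $\Sigma h=(1+h^\top\Gamma h)\Gamma h$. ∎

## B Proofs for Section 2.1: Small Models

*Proof of Theorem 1.* Let $U\in\{0,1\}^p$ have independent Bernoulli$(\varpi)$ entries, where $\varpi=s/(2p)$. Set $x_\star=U/\|U\|_2$, with $0/0=0$. In the *null* experiment, the data have law $P_0$ independently of $U$. In the *planted* experiment, they follow Lemma 1 with $\Gamma=I$ and $h=\mu U/\sqrt{2n}$.

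The event $E=\{s/4\le\|U\|_0\le s\}$ has probability at least an absolute constant $c_0>0$. On $E$, the planted law lies in $\mathcal P_{\rm ex}$, and its target is at least $\Delta=\mu\sqrt{s/(32n)}$. We show that the two laws of $(M,U)$ are within $c_0/2$ in total variation. Then
$$\Pr\nolimits_{\rm planted}(E,\ \hat y\le\Delta/2)+\Pr\nolimits_{\rm null}(E,\ \hat y>\Delta/2)\ge c_0/2,$$
so the risk is at least $c_0\Delta^2/16$.

Except with probability $c_0/8$, we have $0<\|y\|_2^2\le2n$. Fix such a $y$. Let $X_j$ be column $j$ of $X$, and put $\tau_j=\langle X_j,y\rangle/\|y\|_2$ and $\nu=\mu\|y\|_2/\sqrt{2n}\le\mu$. A planted column has likelihood ratio $\exp(\nu\tau_j-\nu^2/2)$. For a large absolute constant $C_1$, truncate it to
$$f_j=\exp\Big(\nu\min\{\tau_j,\ \nu+C_1\sqrt{\log2s}\}-\nu^2/2\Big)\le f_*:=\exp\big(\mu^2/2+C_1\mu\sqrt{\log2s}\big).$$
Then $1/2\le\mathbb Ef_j\le1$ under $P_0$. Also $f_*\le p^{1/8}$ when $\mu^2\le cL$.

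Define a third experiment. Draw $X$ from $P_0$, and then draw the $U_j$ independently from Bernoulli$(\varpi f_j)$. The squared Hellinger distance between the planted and third laws of $(X_j,U_j)$ is at most
$$\varpi(2s)^{-C_1^2/2}+2\varpi^2f_*^2,$$
where the two terms come from $U_j=1$ and $U_j=0$. Summing over $j$ shows that these experiments are within $c_0/8$ in total variation. In the third experiment, $M$ has exactly its null law, and $U$ is within $c_0/8$ of its null law.

It remains to bound the dependence between $U$ and $M$ in the third experiment. Let $W_j=(M,X_1,\dots,X_{j-1})$. The function $f_j$ is $\mu f_*$-Lipschitz in $X_j$. Bounding relative entropy by $\chi^2$ and applying (F4) gives
$$I(U;M)\le\sum_jI(U_j;W_j)\le4\varpi\sum_j\operatorname{Var}(\mathbb E[f_j\mid W_j])\le8\varpi\mu^2f_*^2\,I(X;M).$$
After averaging over $y$, the right side is at most $4s\mu^2f_*^2\mathcal I/p$. By hypothesis and Pinsker's inequality, this contributes at most $c_0/8$ to the total variation. The four contributions sum to $c_0/2$.

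For the last two claims, take $\mu^2=c'L$ and $\mu^2=c'\min\{p/(s\mathcal I),1/\log2s\}$, respectively, with $c'$ small. ∎

## C Proofs for Section 2.2: Large Models

Fix a small absolute constant $\eta\le10^{-4}$. In this appendix, $C$ is absolute and does not depend on $\eta$. A term $o(1)$ tends to zero as $p\to\infty$ with $\eta$ fixed, uniformly in everything else. We choose $\eta$ first and $C_0$ afterwards.

### C.1 The Two Experiments

Set
$$t=\lceil s/2\rceil,\qquad k=\lceil tn/m\rceil,\qquad\alpha^2=\eta L/n,\qquad\gamma=\alpha\sqrt t,\qquad\theta=\sqrt k\,\alpha\gamma .$$
Since $n\sqrt r\le m\le n$,
$$k\le\frac{2tn}m\le\frac{2t}{\sqrt r}\le2n\sqrt r,\qquad k\alpha^2\le2\eta,\qquad\gamma^2\le\eta r,\qquad\theta^2\ge\frac{\eta^2s^2L^2}{4nm}. \tag{4}$$

Let $q=\lceil p^{1/7}\rceil$, $N=\lfloor p/(2q)\rfloor$ and $N'=\lfloor N/t\rfloor$. A *block* is a set of $q$ columns of $X$. Reserve disjoint blocks $T=(T_1,\dots,T_N)$. From the remaining columns, reserve disjoint *groups* $Z=(Z_1,\dots,Z_{N'})$, each consisting of $t$ blocks.

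Draw $y\sim\Phi$. Independently and uniformly, draw a permutation $\Pi$ of $[N]$, an integer $\ell\in\{0,\dots,N-k\}$, indices $J\in[q]^k$, and a group label $G\in[N']$.

The *active blocks* are $A_i=T_{\Pi(\ell+i)}$ for $i\in[k]$, and $A_{ij}$ denotes column $j$ of $A_i$. Let $S\subset[p]$ index the columns $A_{iJ_i}$. The test point is $x_\star=\mathbf 1_S/\sqrt k$. For a parameter $a\in\mathbb R^k$, set
$$A_{iJ_i}=a_iy+\alpha\zeta+\sqrt{1-\alpha^2}\,\xi_i,\qquad\xi_i\sim\Phi\text{ independent}. \tag{5}$$
The two experiments differ in the origin of $\zeta$.

* In $\mathsf{Lat}(a)$, the factor $\zeta\sim\Phi$ is drawn independently.
* In $\mathsf{Obs}(a)$, a uniform $K\in[q]^t$ selects one column from each block of $Z_G$. These columns equal $\alpha y+\xi'_l$, with independent $\xi'_l\sim\Phi$, and $\zeta=t^{-1/2}\sum_l\xi'_l$.

All other columns are independent with law $\Phi$. In both experiments, $\zeta\sim\Phi$ independently of $y$.

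Given the indices, the rows are i.i.d. and have the form in Lemma 1. Write $\Gamma_S=(1-\alpha^2)I+\alpha^2\mathbf 1\mathbf 1^\top$. In $\mathsf{Lat}(a)$, the vector $h$ is supported on $S$, with $h_S=\Gamma_S^{-1}a$.

In $\mathsf{Obs}(a)$, let $S'$ index the selected columns of $Z_G$, and put $v=\mathbf 1_{S'}/\sqrt t$. On $S\cup S'$,
$$\Gamma=\begin{pmatrix}\Gamma_S&\alpha\mathbf 1v^\top\\ \alpha v\mathbf 1^\top&I\end{pmatrix},\qquad\Gamma h=\begin{pmatrix}a\\ \gamma v\end{pmatrix}.$$
Thus $h$ vanishes off $S\cup S'$, and
$$h_S=\frac{a-\alpha\gamma\mathbf 1}{1-\alpha^2},\qquad h_{S'}=(\gamma-\alpha\mathbf 1^\top h_S)\,v. \tag{6}$$

In either experiment, $\|\Gamma-I\|_{\rm op}\le C\sqrt\eta$ by (4). If $\|a\|_2^2\le4k/n$, then also $\|\Gamma h\|_2^2\le8\sqrt r+\eta$. In that case
$$I/2\preceq\Sigma\preceq2I,\qquad h^\top\Gamma h\le1,\qquad\|\beta_0\|_2\le1, \tag{7}$$
so membership in $\mathcal P$ or $\mathcal P_{\rm ex}$ reduces to checking sparsity.

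**Proposition 1.** *Suppose $\mathcal I\le mp$ or $m=n$. Suppose also that $\|a\|_\infty\le n^{-1/2}$, and that $|a_i|\le1/(2L\sqrt n)$ for all but at most $\sqrt\eta\,t$ indices. Then the laws of $(M,x_\star)$ under $\mathsf{Obs}(a)$ and $\mathsf{Lat}(a)$ are within $C\sqrt\eta+o(1)$ in total variation.*

### C.2 A Soft Covering Lemma

**Lemma 2.** *Let $z_{lj}\sim\Phi$ be independent for $l\in[t]$ and $j\in[q]$. For $K\in[q]^t$, put $g_K=t^{-1/2}\sum_lz_{lK_l}$. Let $F$ be a probability density with respect to $\Phi$, and write $\operatorname{Ent}F=\int F\log F\,d\Phi$. Then*
$$\mathbb E\Big(1-q^{-t}\sum_KF(g_K)\Big)_+\le\frac{32(\operatorname{Ent}F+1)}{t\log q}+\big(e^{tq^{-15/16}}-1\big)^{1/2}.$$

*Proof.* Put $b=(t\log q)/32$ and $F_1=F\,\mathbf 1\{F\le e^b\}$. Since $F\log F\ge-1$,
$$1-\int F_1\,d\Phi\le(\operatorname{Ent}F+1)/b .$$
If $K$ and $K'$ agree in exactly $j$ places, then $g_K$ and $g_{K'}$ are $(j/t)$-correlated. For $j=0$ they are independent. For $j\ge1$, (F3) gives $\mathbb EF_1(g_K)F_1(g_{K'})\le e^{2bj/t}=q^{j/16}$. Hence
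$$\operatorname{Var}\Big(q^{-t}\sum_KF_1(g_K)\Big)\le\sum_{j\ge1}\binom tjq^{-j}q^{j/16}\le e^{tq^{-15/16}}-1 .$$
Combine the two bounds using $F\ge F_1$. ∎

For our parameters, $tq^{-15/16}\le p^{-1/112}$, so the last term is $o(1)$.

### C.3 Proposition 1

First suppose $\mathcal I\le mp$. By Markov's inequality, outside a set of responses of probability $\sqrt\eta+o(1)$,
$$0<\|y\|_2^2\le2n\qquad\text{and}\qquad I(X;M)\le mp/\sqrt\eta\ \ \text{under }P_0(\cdot\mid y).$$
Fix such a $y$. All laws and informations below are conditional on it.

**Step 1: Generate the test point from the data.** Let $w_i(\cdot,\zeta)$ be the density of the column (5) with respect to $\Phi$, given $\zeta$. Except with probability $e^{-2n}\le p^{-2}$, we have $\|\zeta\|_2\le3\sqrt n$. In that case
$$\int w_i^2\,d\Phi=(1-\alpha^4)^{-n/2}\exp\Big(\frac{\|a_iy+\alpha\zeta\|_2^2}{1+\alpha^2}\Big)\le e^4p^{19\eta}.$$
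Given $\zeta$, the block $A_i$ has density $q^{-1}\sum_jw_i(A_{ij},\zeta)$ with respect to a standard Gaussian block. The conditional law of $J_i$ is
$$\pi_i(j\mid A_i,\zeta)=\frac{w_i(A_{ij},\zeta)}{\sum_{j'}w_i(A_{ij'},\zeta)}.$$

Replace the law of $A_i$ by the standard Gaussian law, keeping this conditional law for $J_i$. The $\chi^2$ divergence of the original pair from the new pair is at most $e^4p^{19\eta}/q\le Cp^{-0.14}$. For one block, the replacement therefore costs
$$\delta\le Cp^{-0.07} \tag{8}$$
in total variation. For all $k\le p^{1/8}$ blocks, it costs $o(1)$ by additivity of relative entropy.

Call the modified latent and observed experiments $\mathbb L$ and $\mathbb O$. In both, the conditional law of $(T,M)$ given $(Z,\zeta,G)$ is the same, and it depends only on $Z$. The pair $(\Pi,\ell)$ is independent of all these variables. Under $\mathbb L$, the design is standard Gaussian and $\zeta$ is independent of $(X,M)$.

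**Step 2: Make the indices conditionally independent.** Reveal
$$\mathcal F=(M,\ Z,\ \Pi,\ \ell,\ T_{\Pi(1)},\dots,T_{\Pi(\ell)}).$$
In both experiments, the conditional law of the active blocks given $(\mathcal F,\zeta,G)$ is the same function of $\mathcal F$ alone. Let $W_i(\cdot\mid\zeta)$ be the average of $\pi_i(\cdot\mid A_i,\zeta)$ over this law.

In either experiment,
$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(J\mid\mathcal F,\zeta,G)\,\Big\|\,\prod_iW_i(\cdot\mid\zeta)\Big)=\sum_iI(J_i;J_{<i}\mid\mathcal F,\zeta)\le\sum_iI(J_i;A_{<i}\mid\mathcal F,\zeta).$$
For $0\le j<N$, let $H_i(j)$ be the entropy of a draw from $\pi_i(\cdot\mid T_{\Pi(N)},\zeta)$, conditional on $(M,Z,\zeta,\Pi,T_{\Pi(1)},\dots,T_{\Pi(j)})$. This is nonincreasing in $j$ and lies in $[0,\log q]$. Since $\Pi$ is uniform, the $i$th term on the right equals
$$\frac1{N-k+1}\sum_{j=0}^{N-k}\big[H_i(j)-H_i(j+i-1)\big]\le\frac{k\log q}{N-k+1}.$$
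The total is $o(1)$, because $k^2\le p^{1/4}$ and $N\asymp p^{6/7}$. At a cost of $o(1)$, we may thus draw $J$ from $\prod_iW_i(\cdot\mid\zeta)$ in both experiments.

The same symmetry and the chain rule give, under $\mathbb L$,
$$I(A_i;\mathcal F)=\frac1{N-k+1}\sum_{j=0}^{N-k}I\big(T_{\Pi(j+1)};M\mid Z,\Pi,T_{\Pi(1)},\dots,T_{\Pi(j)}\big)\le\frac{I(T;M\mid Z)}{N-k+1}\le\frac{3qm}{\sqrt\eta}. \tag{9}$$

**Step 3: Bound the information about the factor.** We claim that, under $\mathbb L$,
$$\sum_iI(\zeta;J_i\mid\mathcal F)\le(C\sqrt\eta+o(1))\,tL. \tag{10}$$
The indices with $|a_i|>1/(2L\sqrt n)$ contribute at most $\sqrt\eta\,t\log q$. Fix any other $i$.

Under $\mathbb L$, the variable $\mathcal F$ is independent of $(\zeta,J_i)$ given $A_i$. Define an auxiliary law by drawing $(\zeta,J_i,A_i)$ as in the original experiment, and then drawing $\mathcal F$ from its $\mathbb L$-conditional law given $A_i$. Denote its informations by $I'$. By (8) and (F5),
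$$I(\zeta;J_i\mid\mathcal F)\le I'(\zeta;J_i\mid\mathcal F)+Cp^{-0.07}L.$$
These errors sum to $o(tL)$, since $k/t\le2\sqrt n\le2p^{1/16}$. Under the auxiliary law, $J_i$ is uniform and independent of $\zeta$, so
$$I'(\zeta;J_i\mid\mathcal F)\le I'(\zeta;J_i,\mathcal F)=\frac1q\sum_jI'(\zeta;\mathcal F\mid J_i=j).$$

Condition on $J_i=j$. Then $\zeta\to A_{ij}\to\mathcal F$ is a Markov chain whose second kernel is the same as under $\mathbb L$. Split $A_{ij}$ into its coordinate $\tau$ along $y$ and its orthogonal part $A^\perp$. Split $\zeta$ in the same way. The orthogonal parts are $\alpha$-correlated standard Gaussians, independent of the parallel parts.

Let $\iota_j(\tau)$ be the information between $A^\perp$ and $\mathcal F$ at a given value of $\tau$. This function is the same under both laws. We have $I'(\zeta;\tau)=-\frac12\log(1-\alpha^2)\le\alpha^2$, and similarly $I'(\zeta^\perp;A^\perp)\le n\alpha^2$. Applying (F2) conditionally on $\tau$ gives
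$$I'(\zeta;\mathcal F\mid J_i=j)\le\alpha^2+\alpha^2\,\mathbb E'\min\{\iota_j(\tau),n\}.$$

Here $\tau\sim\mathcal N(a_i\|y\|_2,1)$, with mean at most $1/L$ in magnitude. Its density relative to $\mathcal N(0,1)$ is at most $e$ on $|\tau|\le L$, and $\Pr'(|\tau|>L)\le1/n$. Under $\mathbb L$, we have $\tau\sim\mathcal N(0,1)$ and $\mathbb E\,\iota_j(\tau)\le I(A_{ij};\mathcal F)$. Therefore
$$I'(\zeta;\mathcal F\mid J_i=j)\le\alpha^2\big(2+e\,I(A_{ij};\mathcal F)\big).$$
By (F1) and (9), the average over $j$ is at most $C\alpha^2m/\sqrt\eta$. Since $k\alpha^2m\le2\eta tL$, this proves (10).

**Step 4: Give the channel a short description.** Let $R=kq\lceil L\rceil$. Given $\mathcal F$, draw $R$ fresh independent copies $A_i^{(1)},\dots,A_i^{(R)}$ from the conditional law of each $A_i$, independently across $i$. Call this collection $D$, and define
$$\widetilde W_i(\cdot\mid\zeta)=\frac1R\sum_{b=1}^R\pi_i(\cdot\mid A_i^{(b)},\zeta),\qquad\widetilde W=\prod_i\widetilde W_i .$$
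The channel $\widetilde W$ is a function of $D$ alone.

Given $(\mathcal F,\zeta)$, the variable $\widetilde W_i(j\mid\zeta)$ has mean $W_i(j\mid\zeta)$ and variance at most $W_i(j\mid\zeta)/R$. Bounding relative entropy by $\chi^2$ gives
$$\sum_i\mathbb E\,\mathrm{KL}\big(\widetilde W_i(\cdot\mid\zeta)\,\|\,W_i(\cdot\mid\zeta)\big)\le kq/R\le1/L. \tag{11}$$
At a further cost of $o(1)$, we may draw $J$ from $\widetilde W(\cdot\mid\zeta)$. Call the resulting experiments $\widetilde{\mathbb L}$ and $\widetilde{\mathbb O}$.

We need two properties of $\widetilde{\mathbb L}$. First, $\zeta$ is independent of $(\mathcal F,D)$. With $W_i^\circ=\int W_i(\cdot\mid\zeta)\,d\Phi(\zeta)$,
$$I(\zeta;J\mid D)=I(\zeta;J\mid D,\mathcal F)\le\sum_i\mathbb E\,\mathrm{KL}\big(\widetilde W_i(\cdot\mid\zeta)\,\|\,W_i^\circ\big)\le(C\sqrt\eta+o(1))\,tL. \tag{12}$$
The last step holds because $\widetilde W_i$ is unbiased for $W_i$, so the sum equals the left side of (11) plus the left side of (10).

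Second, both parts of (F1), together with (9), give
$$I(D;Z_G\mid G)\le\frac{I(D;Z)}{N'}\le\frac{I(D;\mathcal F)}{N'}\le\frac{R\sum_iI(A_i;\mathcal F)}{N'}\le\frac{CL\,k^2tm\,q^3}{\sqrt\eta\,p}=o(1). \tag{13}$$
Here we used $k^2tm\le n^4\le p^{1/2}$ and $q^3\le Cp^{3/7}$.

**Step 5: Apply soft covering.** The pair $(M,x_\star)$ is a function of $(\mathcal F,D,G,J)$, so it suffices to compare the laws of this tuple.

Let $g_K$ be $t^{-1/2}$ times the sum of the columns of $Z_G$ selected by $K$. Under $\widetilde{\mathbb O}$, given $(G,K)$, we have $\zeta=g_K-\gamma y$. The likelihood ratio of $Z$ against the standard Gaussian law is $\Lambda(g_K)$, where
$$\Lambda(g)=\exp\big(\gamma\langle y,g\rangle-\gamma^2\|y\|_2^2/2\big).$$
The kernel from $Z$ to $(\mathcal F,D)$ is common to both experiments. The likelihood ratio of the tuple under $\widetilde{\mathbb O}$ against $\widetilde{\mathbb L}$ is therefore
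$$q^{-t}\sum_KF_{D,J}(g_K),\qquad F_{D,J}(g)=\Lambda(g)\,\frac{\widetilde W(J\mid g-\gamma y)}{\int\widetilde W(J\mid\zeta)\,d\Phi(\zeta)}. \tag{14}$$
Each $F_{D,J}$ is a probability density with respect to $\Phi$. By (12),
$$\mathbb E_{\widetilde{\mathbb L}}\operatorname{Ent}F_{D,J}=\tfrac12\gamma^2\|y\|_2^2+I(\zeta;J\mid D)\le(C\sqrt\eta+o(1))\,tL .$$

The total variation distance equals $\mathbb E_{\widetilde{\mathbb L}}\big(1-q^{-t}\sum_KF_{D,J}(g_K)\big)_+$. The integrand is a function of $(D,J,Z_G)$ with values in $[0,1]$. Under $\widetilde{\mathbb L}$, the index $J$ is independent of $(G,Z)$ given $D$. By (13) and Pinsker's inequality, we may treat $Z_G$ as independent of $(D,J)$ at a cost of $o(1)$. Lemma 2 now gives the bound $C\sqrt\eta+o(1)$.

**The case $m=n$.** Here $k=t$, and we compare the full data. Condition on $(\Pi,\ell,J,G)$ and on $y$ with $\|y\|_2^2\le2n$. The likelihood ratio of $X$ has the form (14), with the $k$ columns (5) in place of $J$ and their conditional density in place of $\widetilde W$. Under $\mathsf{Lat}(a)$, these columns are independent of $Z$. By (F1), they carry at most $kn\alpha^2=\eta tL$ nats about $\zeta$. Lemma 2 applies directly. ∎

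### C.4 Theorem 2

The bound $c/n$ follows from the two-point comparison of $\beta_0=0$ and $\beta_0=e_1/(2\sqrt n)$ at $x_\star=e_1$, with standard Gaussian design and noise. By (4), it remains to prove a lower bound of order $\theta^2$. We may assume $\theta\ge n^{-1/2}$.

We use the following reduction. Suppose two mixtures of instances induce laws of $(M,x_\star)$ within $1/4$ in total variation. Suppose each gives probability at least $7/8$ to a set of admissible instances, and the targets on these two sets lie on opposite sides of an interval of length $\Delta$. Thresholding $\hat y$ at the midpoint gives a test. Its error probabilities sum to at least $3/4$, and to at most $1/4+8\,\mathrm{risk}/\Delta^2$. Hence the risk is at least $\Delta^2/16$.

**Approximate sparsity.** Take $a=0$. Under $\mathsf{Lat}(0)$ we have $\beta_0=0$. Under $\mathsf{Obs}(0)$, equations (4), (6) and (7) give $\langle x_\star,\beta_0\rangle\le-\theta/2$ and
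$$\|\beta_0\|_1\le2k\alpha\gamma+2\gamma\sqrt t\le(4\eta+2\sqrt\eta)\,t\lambda\le s\lambda .$$
Both mixtures are therefore supported on $\mathcal P$. Proposition 1 and the reduction finish this case.

**Exact sparsity.** Now suppose $m\ge\sqrt{ns}\,L^2$. Put $\phi=\alpha\gamma$ and $d=\lceil L\rceil$. Then
$$\sqrt n\,\phi\le\eta L\sqrt{s/n}\le\frac{\eta m}{nL}\le\frac\eta L .$$
Let $\mathcal J=[-n^{-1/2},n^{-1/2}]$. For a polynomial $P$ of degree at most $d$, Bernstein's derivative inequality gives
$$|P(\phi)-P(0)|\le2d\sqrt n\,\phi\,\sup_{\mathcal J}|P|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\psi=\psi^+-\psi^-$ on $\mathcal J$, with total variation norm at most $C\eta m/n$, such that $\int P\,d\psi=P(\phi)-P(0)$ for all such $P$.

Let $\check\psi^+$ be the reflection of $\psi^+$ about zero. Define probability measures
$$\nu_0\propto\delta_0+\psi^++\check\psi^+,\qquad\nu_1\propto\delta_\phi+\psi^-+\check\psi^+ .$$
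Their first $d$ moments agree. Since $\nu_0$ is symmetric, both have mean zero, and their variance is at most $C\eta/n$.

Call a draw *exceptional* if it differs from $0$ under $\nu_0$, or from $\phi$ under $\nu_1$. Among $k$ independent draws, the expected number of exceptional ones is at most $Ck\eta m/n\le C\eta t$. By the Markov and Chebyshev inequalities, except with probability $C\sqrt\eta$,
$$\text{at most }\sqrt\eta\,t\text{ entries of }a\text{ are exceptional, and }|\mathbf 1^\top a|/\sqrt k\le\theta/10. \tag{15}$$

Put $a'=\Gamma_Sa/(1-\alpha^2)$. We compare four mixtures in turn:
$$\mathsf{Obs}(a),\ a\sim\nu_1^{\otimes k};\qquad\mathsf{Lat}(a),\ a\sim\nu_1^{\otimes k};\qquad\mathsf{Lat}(a),\ a\sim\nu_0^{\otimes k};\qquad\mathsf{Lat}(a'),\ a\sim\nu_0^{\otimes k}.$$

1. By (15) and Proposition 1, the first two laws of $(M,x_\star)$ are within $C\sqrt\eta+o(1)$.

2. For the second and third, condition on the indices, on $\zeta$, and on $y$ with $\|y\|_2^2\le2n$. Column (5) depends on $a_i$ only through a unit-variance Gaussian with mean $a_i\|y\|_2/\sqrt{1-\alpha^2}\in[-2,2]$. Expand the two mixture densities in Hermite polynomials. Their squared $L^2(\mathcal N(0,1))$ distance is at most $\sum_{j>d}4^{j+1}/j!\le1/p$. The $k$ columns therefore cost at most $kp^{-1/2}=o(1)$.

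3. For the third and fourth, condition on $a$, $y$ and the indices. The two Gaussian laws have the same covariance, and their total variation distance is at most $\|y\|_2\|a-a'\|_2\le2\alpha^2\sqrt k\,\|y\|_2|\mathbf 1^\top a|$. Its expectation is at most $2k\alpha^2\le4\eta$.

The first and fourth laws are thus within $C\sqrt\eta+o(1)\le1/4$.

Finally, consider the event (15). In the first mixture, (6) gives $\|\beta_0\|_0\le t+\lfloor\sqrt\eta\,t\rfloor\le s$ and $\langle x_\star,\beta_0\rangle\le-0.45\,\theta$. In the fourth, $h_S=a/(1-\alpha^2)$, so $\|\beta_0\|_0\le s$ and $\langle x_\star,\beta_0\rangle\ge-0.2\,\theta$. Both satisfy (7). The reduction with $\Delta=\theta/4$ completes the proof. ∎

## D Proofs for Section 3: Upper Bounds

### D.1 Concentration and the Pilot Estimate

Predictions and targets lie in $[-p,p]$. Any event of probability $O(p^{-4})$ therefore contributes only $O(1/n)$ to the risk. We say *with high probability* for the complement of such an event.

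**Lemma 3.** *Let $(X,\epsilon)$ be one fold, and let $\hat\Sigma=X^\top X/n'$. Fix an integer $k\ge1$ with $kL\le n$, matrices $U,U'$ of operator norm at most $\kappa$, and a vector $\delta$ with $\|\delta\|_2\le1$. With high probability,*
$$\|X\|_{\rm op}\le C\sqrt p,\qquad\|X\delta+\epsilon\|_2\le C\sqrt n,\qquad\|X^\top\epsilon\|_\infty\le C\sqrt{nL},$$
*and, for all $u,v$,*
$$|u^\top U(\hat\Sigma-\Sigma)U'v|\le C\sqrt{kL/n}\,\|u\|_{[k]}\|v\|_{[k]}.$$

*Proof.* The first bound follows from sub-Gaussian tails and $1/4$-nets of the unit spheres, using $n\le p$. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality gives the next two. It also gives the last bound for $k$-sparse $u,v$, after a union bound over $1/4$-nets of total size at most $(9p)^{2k}$. For general $u$, sort the coordinates by magnitude and cut them into consecutive pieces of length $k$. The Euclidean norms of the pieces sum to at most $\|u\|_2+\|u\|_1/\sqrt k\le2\|u\|_{[k]}$. Do the same for $v$. ∎

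**Lemma 4.** *Let $\tilde\beta$ minimize $\|y-X\beta\|_2^2/(2n')+\lambda'\|\beta\|_1$ on the first fold, with $\lambda'=C\lambda$. Obtain $\hat\beta$ by rounding each entry to the nearest multiple of $\lambda$. With high probability, $\|\hat\beta-\beta_0\|_{[s]}\le C\sqrt r$, and $\hat\beta$ can be stored in $CsL$ bits.*

*Proof.* Let $S=\{j:|\beta_{0,j}|\ge\lambda\}$ and $d=\tilde\beta-\beta_0$. Then $|S|\le s$ and $\|(\beta_0)_{S^c}\|_1\le s\lambda=\sqrt{sr}$. By Lemma 3, $\lambda'\ge2\|X^\top\epsilon\|_\infty/n'$. Comparing the objective at $\tilde\beta$ and $\beta_0$ gives
$$d^\top\hat\Sigma d+\lambda'\|d\|_1\le4\lambda'\big(\|d_S\|_1+\|(\beta_0)_{S^c}\|_1\big)\le4\lambda'\sqrt s\,(\|d\|_2+\sqrt r).$$
Thus $\|d\|_{[s]}\le4(\|d\|_2+\sqrt r)$. Lemma 3 also gives $d^\top\hat\Sigma d\ge\|d\|_2^2/\kappa-C\sqrt r\|d\|_{[s]}^2$. For small $r$, these inequalities imply $\|d\|_{[s]}\le C\sqrt r$.

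Consequently $\sum_j\min\{|\tilde\beta_j|,\lambda\}\le s\lambda+\|d\|_1\le Cs\lambda$. The rounding error therefore has $\ell_1$ norm at most $Cs\lambda$ and $\ell_\infty$ norm at most $\lambda$, so its $[s]$-norm is at most $C\sqrt r$. The same sum shows that $\hat\beta$ has at most $Cs$ nonzero entries. Each takes $O(L)$ bits, since $\|\hat\beta\|_\infty\le p+1$. ∎

Below we condition on the first fold and on this event, and write $\delta=\beta_0-\hat\beta$. A unary code stores $Q_h(z)$ in at most $\|z\|_1/h+3p$ bits.

### D.2 Theorem 3

We have $k\ge s$, $s/k\le\sqrt r$ and $kL/n\le2\sqrt r$. By Lemma 3, the matrix $V=X\Sigma^{-1}/n'$ satisfies (3) with high probability, because
$$V^\top X-I=\Sigma^{-1}(\hat\Sigma-\Sigma),\qquad\|Vu\|_2^2=u^\top\Sigma^{-1}\hat\Sigma\Sigma^{-1}u/n'.$$
The selected $V$ depends only on $X$. Writing $x=x_\star$, the prediction error is
$$-\langle x_{S^c},\delta\rangle+x_S^\top(V^\top X-I)\delta+\langle Vx_S,\epsilon\rangle+\langle x_S,\tilde z-z\rangle .$$

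Since $\|x_{S^c}\|_\infty\le k^{-1/2}$, the first term is at most $C\sqrt{sr/k}\le Cr^{3/4}$ in magnitude. Since $\|x_S\|_{[k]}\le1$ and $\|\delta\|_{[k]}\le C\sqrt r$, so is the second. The last two terms have second moments $O(1/n)$. This proves the risk bound. Also,
$$\|z\|_1\le\sqrt p\,\|V\|_{\rm op}\|X\delta+\epsilon\|_2\le Cp/\sqrt n$$
with high probability, so $O(p)$ bits suffice.

For the coarser rounding, write $z=\delta+(V^\top X-I)\delta+V^\top\epsilon$. Any $s$ coordinates of the first two terms have Euclidean norm at most $C\sqrt s\,\lambda$. With high probability, $\|V^\top\epsilon\|_\infty\le C\lambda$. Hence all but the $s$ largest entries of $z$ have magnitude at most $C\lambda$.

Store the $s$ largest entries on the original grid, with their indices. Apply $Q_{Cb\lambda}$ to the others, where $b=C'pL/B\ge1$ and $C'$ is large. Each becomes nonzero with probability at most $1/b$, independently, so with high probability at most $2p/b$ do. Listing all stored entries takes at most $B$ bits. The rounding variance is at most $Cb\lambda^2\lesssim pL^2/(nB)$. ∎

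### D.3 Theorem 4

The rounded covariates are centered and sub-Gaussian with parameter $\kappa+1/4$ in place of $\kappa$, and $\mathbb E\,x_i'x_i''^\top=\Sigma$. Put $f_j=(I-\Sigma/\kappa)g_j$, so that $\|f_j\|_2\le\rho\|g_j\|_2$.

Suppose inductively that $\|g_j\|_2\le\rho^j$. Batch $j$ is independent of $g_j$, and $m_j\ge L$. Bernstein's inequality gives
$$\kappa^{-1}\|(\hat\Sigma_j-\Sigma)g_j\|_\infty\le\tau_j$$
with probability at least $1-p^{-5}$. On this event, $|g_{j+1}|\le|f_j|$ coordinatewise and $\|g_{j+1}-f_j\|_\infty\le2\tau_j$. The first inequality continues the induction.

With high probability, all these events hold. Then $\|w\|_2\le C$, and telescoping gives
$$x_\star-\Sigma w=g_{j_*}+\sum_{j<j_*}(f_j-g_{j+1}).$$
The batch sizes ensure that $\tau_j\le C\rho^{j/2}\sqrt{L/m}$ and $\rho^{j_*}\le\min\{1,CL/m\}$. Therefore $\|x_\star-\Sigma w\|_\infty\le C\sqrt{L/m}$.

The prediction error equals
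$$\langle\Sigma w-x_\star,\delta\rangle+\langle w,\tilde z-\Sigma\delta\rangle .$$
The square of the first term is at most $C(L/m)\|\delta\|_1^2\le Cs^2L^2/(nm)$. The second fold is independent of $(w,\delta)$, so the second term has conditional mean zero and variance $O(1/n)$. This proves the risk bound.

The score takes $O(p)$ bits, by the calculation in Appendix D.2 with $V=X/n'$. By the operator norm bound in Lemma 3, each third-fold covariate has $\ell_1$ norm at most $Cp$, so its two roundings take $O(p)$ bits. Finally, computing $\hat\Sigma_jg_j$ and thresholding takes $O(m_jp)$ operations, and $\sum_jm_j\le m$. ∎
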